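\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Learning Tanh Neural Networks When Every Neuron Is Observed:\\ Two Sharp Precision Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grohs and Tr\"odler showed that $\tanh$ networks can conceal small bumps from any learner who samples their output with finite precision. We ask whether a bump can also be concealed from a learner who sees the value of every neuron. The answer depends on the precision, and we locate the transition in two regimes. For fixed width, depth $L$ and gain $\lambda$ per layer, $L\log_2\lambda$ bits per neuron allow uniform recovery from polynomially many adaptive samples. With $\Delta$ bits fewer, in any number format, the $L^p$ error after $m$ samples remains at least of order $m^{-1/p}$ up to $m=2^{\Omega(\Delta/\log L)}$. For fixed depth, bounded entries and width proportional to the input dimension $d$, the best algorithm with polynomially many samples amplifies worst-case reading errors by $d^{L/2}$, up to logarithmic factors. This is the square root of the Lipschitz bound.
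\end{abstract}

\section{Introduction}

How many evaluations of a neural network are needed to reproduce it at every input? For ReLU networks with bounded coefficients, Berner, Grohs and Voigtlaender~\cite{BGV} showed that the number is exponential in the depth and the input dimension. For $\tanh$ networks, the answer depends on the quality of the data. Exact values at $2P+1$ generic points determine a network with $P$ parameters, and they do so stably on compact sets of regular parameters~\cite{GT2}. For rounded values, Grohs and Tr\"odler~\cite{GT} proved that the worst-case $L^p$ error is at least of order $m^{-1/p}$ until the number $m$ of samples is exponentially large. Their proof uses narrow bumps whose tails are rounded to zero.

These bumps are concealed only at the output. The first layer of the bump centered at $y$ computes known affine functions of $x-y$, so one look at that layer reveals $y$ up to a constant multiple of the reading error. This suggests the following question.
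\begin{quote}
\emph{Can a network conceal a bump from a learner who reads all of its neurons, each with finite precision?}
\end{quote}
Access to internal values is used when a student network is trained on the hidden layers of a teacher~\cite{FitNets}, and when activations are monitored for hidden behavior~\cite{Bailey}. Both answers are plausible. Once all neurons are visible, each layer poses only a linear regression problem. On the other hand, a network may compute in the digits that the learner does not see and amplify the result afterwards.

We determine the precision at which one effect overtakes the other. As in~\cite{GT}, the networks have input dimension $d$, width $B$, depth $L$, and coefficients bounded by $c$ in the entrywise $\ell^q$ norm. The \emph{gain} of a layer is at most
\[
\lambda:=c\,B^{\max\{0,\,1-2/q\}},
\]
which for $q\ge2$ is the parameter $\tilde c$ of~\cite{GT}. One sample consists of a reading of every neuron at an input chosen by the learner.

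\begin{theorem}[Simplified main result]\label{thm:simple}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $d,B,c,q$ with $B\ge\max\{d,6\}$ and $c(B-5)^{\max\{0,1-2/q\}}>1$, and fix a sufficiently small $\e>0$. Suppose that neurons are read with $\beta$ bits, where $\beta$ exceeds a suitable constant, and put $\Delta=L\log_2\lambda-\beta$. The number $m$ of samples needed for uniform accuracy $\e$ satisfies
\[
\tfrac1{16}\,2^{\kappa\Delta/\log L}\;\le\; m\;\le\; L^{C}\,2^{d\max\{\Delta,0\}},
\]
with $\kappa,C>0$ independent of $L$ and $\beta$. The upper bound holds for uniform rounding. The lower bound holds for every $\beta$-bit quantizer.
\item[(b)] Fix $L$ and $c$, let $q=\infty$ and $B=2d$, and let $d\to\infty$. Suppose that the readings have worst-case errors of size $d^{-\tau}$. If $\tau>L/2$, then $O(d^{L+2}\log d)$ samples give uniform error $O(d^{L/2-\tau})$. If $0\le\tau<L/2$, then uniform error below $1/4$ requires $\exp(\Omega(d^{1-2\tau/L}))$ samples.
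\end{enumerate}
\end{theorem}

The full statements are Theorems~\ref{thm:depth} and~\ref{thm:dim}. By part (a), the number of bits at which polynomially many samples become sufficient is $L\log_2\lambda$, up to an additive $O(\log^2L)$. With $99\%$ of these bits, $2^{\Omega(L/\log L)}$ samples are necessary, already for one input variable and six neurons per layer. In part (b) we have $\lambda\asymp d$, so the critical reading error is $\lambda^{-L/2}$ rather than $\lambda^{-L}$. Half as many bits are enough to remove the curse of dimensionality.

As an illustration, take the example of~\cite{GT}: $q=\infty$, $c=2$, $d=15$, $B=45$, $L=12$ and precision $10^{-69}$. It is shown there that $10^{71}$ samples of the output leave a uniform error of at least $0.49$. If all neurons are read with the same absolute precision, Theorem~\ref{thm:depth}(i) gives a uniform error below $10^{-40}$ from $3\cdot10^{10}$ samples.

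We know of no earlier bounds for uniform recovery of deep networks in this model. Results on intermediate supervision, such as~\cite{Wies}, concern exact discrete intermediate values and average error. The backdoors of~\cite{GKVZ} are hidden from computationally bounded observers under cryptographic assumptions. Our learner does not see the weights, but has unlimited computing power. The closest precedent for part (b) is the linear case, in which errors are amplified by about $\sqrt d$ unless the sampling budget is very large~\cite{Du,LSW}. Part (b) shows that each layer of a nonlinear network costs exactly one such factor.

Several of our tools are borrowed. The algorithms combine halving with small certificates, as in the theory of membership queries~\cite{Hegedus,HPRW}. The certificates come from maximizing determinants, a classical method in optimal design and sampling~\cite{KW,KPUU,NU}. The lower bound in (a) is a combination lock in the sense of Moore~\cite{Moore}. It uses bit extraction~\cite{BMM}, and it takes from~\cite{GT} the idea of sharpening a signal by iterating toward a fixed point of $\tanh$. The lower bound in (b) multiplies inner products of nearly orthogonal vectors, as do the lower bounds for planning in~\cite{WAS}. The main new ingredients are a certificate that controls all nonlinear terms at the square-root scale, and a lock that leaves no trace in the rounded value of any neuron.

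\section{Preliminaries}

\subsection{Notation and neural network classes}

We write $[n]=\{1,\dots,n\}$, $\sigma=\tanh$ and $\sigma_a(x)=\sigma(ax)$. The $n$-fold iterate of $\sigma_a$ is $\sigma_a^{\,n}$, and $\log$ is the natural logarithm. Scalar functions and products act on vectors coordinatewise. Throughout, $L\ge2$, $B\ge\max\{d,2\}$, $c>0$ and $p,q\in[1,\infty]$.

\begin{definition}[Networks and traces]
Let $\cN$ be the set of all $\Phi=((W_\ell,b_\ell))_{\ell=1}^L$ with layer widths $(d,B,\dots,B,1)$ such that every $W_\ell$ and $b_\ell$ has entrywise $\ell^q$ norm at most $c$. The \emph{trace} of $\Phi$ is the map $z^\Phi=(z_1,\dots,z_L)$ on $[0,1]^d$ formed by the pre-activations
\[
z_1(x)=W_1x+b_1,\qquad z_{\ell+1}(x)=W_{\ell+1}\sigma(z_\ell(x))+b_{\ell+1}.
\]
The function to be learned is the output $z_L^\Phi$.
\end{definition}

By H\"older's inequality, $\|W_\ell\|_{2\to2}\le\|W_\ell\|_{\ell^2}\le\lambda$, so $z_\ell$ is $\lambda^\ell$-Lipschitz. All coordinates of a trace lie in $[-\Lambda,\Lambda]$, where $\Lambda:=c(B+1)$.

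\subsection{Quantizers and readouts}

\begin{definition}[Quantizer]
A \emph{$\beta$-bit quantizer} is a map $Q$ on $[-\Lambda,\Lambda]$ with at most $2^\beta$ level sets, each of which is an interval. The \emph{$Q$-readout} of $\Phi$ is $x\mapsto Q(z^\Phi(x))$. A \emph{$\delta$-readout} of $\Phi$ is any map $\tilde z$ with $\|\tilde z(x)-z^\Phi(x)\|_\infty\le\delta$ for all $x$.
\end{definition}

The definition covers fixed-point and floating-point formats. Uniform rounding with $\beta$ bits produces a $\delta$-readout with $\delta=\Lambda2^{-\beta}$. As in~\cite{GT}, the network is evaluated exactly and only the observed values are perturbed.

\subsection{Adaptive randomized algorithms}

A deterministic algorithm with $m$ samples evaluates a readout at $m$ points of $[0,1]^d$, each chosen in view of the earlier answers, and returns a function. Following~\cite{BGV,GT}, a randomized algorithm with budget $m$ is a measurable family $(A_\omega)$ of deterministic algorithms using $\mathbf m(\omega)$ samples, where $\mathbb E\,\mathbf m\le m$. We put
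\[
\err_{m,\delta}(L^p):=\inf_{(A_\omega)}\ \sup_{\Phi\in\cN}\ \sup_{\tilde z}\ \mathbb E\,\|z_L^\Phi-A_\omega(\tilde z)\|_{L^p([0,1]^d)},
\]
where $\tilde z$ ranges over the $\delta$-readouts of $\Phi$. We define $\err_{m,Q}(L^p)$ in the same way, using only the $Q$-readout. The algorithm knows $Q$.

\section{Main result}

For $0<\delta\le1$, set $\bar\lambda:=\max\{1,\lambda\}$ and
\[
K:=1+2LB^2\log_2\bigl(5LB^{3/2}\bar\lambda^{L+1}/\delta\bigr).
\]
All upper bounds below are attained by deterministic algorithms.

\begin{theorem}[The threshold in the depth]\label{thm:depth}
Let $\lambda>1$ and $0<\delta\le1$.
\begin{enumerate}
\item[(i)] If $m\ge3LBK$, then $\err_{m,\delta}(L^\infty)\le18LB^{3/2}\lambda^L\delta$.
\item[(ii)] For $\e\in(0,1)$ there is $C=C(d,B,c,q,\e)$ such that $\err_{m,\delta}(L^\infty)\le\e$ whenever $\delta\le\e/2$ and $m\ge L^C\max\{1,\lambda^L\delta\}^d$.
\item[(iii)] Suppose that
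\begin{equation}\label{eq:cond}
B\ge6\qquad\text{and}\qquad c\,(B-5)^{\max\{0,\,1-2/q\}}>1.
\end{equation}
There is $\kappa=\kappa(d,B,c,q)>0$ such that, for every $\beta$-bit quantizer $Q$ and every $m\in\N$,
\[
\log_2(16m)\le\kappa\,\frac{L\log_2\lambda-\beta}{\log L}
\qquad\Longrightarrow\qquad
\err_{m,Q}(L^p)\ge\kappa\,m^{-1/p}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[The threshold in the dimension]\label{thm:dim}
Let $0<\delta\le1$, $N_\ell:=(d+4)B^{\ell-1}$ and $S:=\sum_{j=0}^{L-1}c^j$.
\begin{enumerate}
\item[(i)] If $450S\sqrt{N_L}\,\delta\le1$ and $m\ge12N_LK$, then
$\err_{m,\delta}(L^\infty)\le16\sqrt{N_L}\,\delta$.
\item[(ii)] Let $q=\infty$, $B\ge2d$ and $d\ge2L$. There is $\kappa=\kappa(L,c)>0$ such that, for every $m\in\N$,
\[
\err_{m,\delta}(L^\infty)\ge\frac14\min\Bigl\{1,\ \delta\Bigl(\frac{\kappa d}{\log(2m)}\Bigr)^{L/2}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

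Theorem~\ref{thm:simple} follows by taking $\delta=\Lambda2^{-\beta}$ and $\delta=d^{-\tau}$, respectively.

\begin{proof}[Sketch of proof]
The algorithms keep a finite list of candidate networks and form the pointwise median $f$ of their traces. Although $f$ need not be a trace, we construct a small set of inputs such that \emph{every} network that agrees with $f$ on this set has an output uniformly close to $f_L$. Sampling this set either confirms $f$ or refutes half of the candidates.

For Theorem~\ref{thm:depth}(iii), a public part of the network extracts $n$ binary digits from $x_1$. A signal smaller than one quantization cell then passes through $n$ gates. The $i$th gate annihilates it unless the $i$th digit equals a secret bit. The last $\beta/\log_2\lambda+O(n\log L)$ layers amplify whatever survives.

The difficulty is that a known quantizer can be used as a measuring instrument. By moving $x$ until a gate neuron reaches the boundary between two cells, the learner can detect an arbitrarily small signal. We therefore extract the digits twice. The first pass suppresses the signal, to a level doubly exponentially small in $n$, at all inputs where a gate could approach such a boundary. A random shift of the gates hides what remains.
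\end{proof}

\begin{remark}[Activations]
Revealing $Q(\sigma(z))$ together with $Q(z)$ amounts to using a quantizer with one more bit. Hence Theorem~\ref{thm:depth}(iii), with $\beta+1$ in place of $\beta$, also covers a learner who reads each neuron both before and after the activation.
\end{remark}

\begin{remark}[What is not proved]
Below the threshold, the exponents in Theorem~\ref{thm:simple}(a) differ by a factor of order $\log L$. Theorem~\ref{thm:dim}(ii) concerns worst-case reading errors, and we do not claim it for a fixed quantizer. Our upper bounds count samples and say nothing about running time.
\end{remark}

Subsections~\ref{sub:halving} and~\ref{sub:sqrt} contain the upper bounds, and Subsection~\ref{sub:wide} the lower bound in the dimension. Subsection~\ref{sub:decoder} builds the public part of the lock, and Subsection~\ref{sub:lock} completes the lower bound in the depth.

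\section{Auxiliary results and proofs}

\subsection{Halving and layerwise certificates}\label{sub:halving}

By a \emph{median} we mean the pointwise and coordinatewise lower median $f=(f_1,\dots,f_L)$ of finitely many traces. Each coordinate of a median is $\bar\lambda^L$-Lipschitz.

\begin{lemma}[Halving]\label{lem:halving}
Let $T_0\subset[0,1]^d$ be finite, and assign to each median $f$ a set $T(f)$ of at most $t$ points. There is a deterministic algorithm that takes at most $|T_0|+tK$ samples of a $\delta$-readout of $\Phi\in\cN$ and finds a median $f$ with
\begin{equation}\label{eq:agree}
\|z^\Phi(x)-f(x)\|_\infty\le3\delta\qquad\text{for all }x\in T(f).
\end{equation}
Moreover, $f$ is a median of traces that are all within $3\delta$ of $z^\Phi$ on $T_0$.
\end{lemma}

\begin{proof}
Round all coefficients toward zero to multiples of $h=\delta/(2LB^{3/2}\bar\lambda^L)$. This maps $\cN$ onto a finite subset $\mathcal V$. A network has at most $2LB^2$ coefficients, each with at most $2c/h+1$ rounded values, so $\log_2|\mathcal V|\le K-1$. The Euclidean change $u_\ell$ of $z_\ell(x)$ caused by rounding satisfies $u_\ell\le\bar\lambda u_{\ell-1}+2B^{3/2}h$ with $u_0=0$. Hence $u_\ell\le\delta$.

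The algorithm discards a member of $\mathcal V$ as soon as its trace differs from a reading by more than $2\delta$ in some coordinate. The rounded version of $\Phi$ is never discarded. After sampling $T_0$, the algorithm repeatedly forms the median $f$ of the surviving traces and samples $T(f)$. If some reading differs from $f$ by more than $2\delta$, at least half of the survivors are discarded. Otherwise \eqref{eq:agree} holds and the algorithm stops. There are at most $K$ rounds.
\end{proof}

Given a median $f$ and a network $\Phi$, we write $e_\ell=z^\Phi_\ell-f_\ell$ and $e_0=0$.

\begin{lemma}[Layerwise certificate]\label{lem:layer}
Let $\lambda\ge1$. For each median $f$ there is a set $T(f)$ of at most $3LB$ points such that every $\Phi\in\cN$ satisfying \eqref{eq:agree} obeys
\[
|e_L(x)|\le\lambda^{L-k}\bigl(\|e_k(x)\|_2+18LB^{3/2}\delta\bigr)
\qquad\text{for all }x\in[0,1]^d,\ 0\le k\le L.
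\]
\end{lemma}

\begin{proof}
Put $a_0(x)=x$, $a_\ell=\sigma(f_\ell)$ and $r_\ell=W_\ell a_{\ell-1}+b_\ell-f_\ell$. Then, pointwise,
\begin{equation}\label{eq:res}
\|e_\ell-r_\ell\|_2\le\lambda\|e_{\ell-1}\|_2.
\end{equation}
The coordinates of $r_\ell$ lie in the space $U_\ell$ spanned by the constant $1$ and the coordinates of $a_{\ell-1}$ and $f_\ell$. This space does not depend on $\Phi$ and has dimension at most $3B$.

Fix a basis of $U_\ell$, and choose a set $T_\ell$ of $\dim U_\ell$ points that maximizes the absolute determinant of the evaluation matrix. By Cramer's rule there are functions $u_y$ with $|u_y|\le1$ such that $g=\sum_{y\in T_\ell}g(y)u_y$ for all $g\in U_\ell$. Let $T(f)=\bigcup_\ell T_\ell$.

By \eqref{eq:agree} and \eqref{eq:res}, $\|r_\ell\|_2\le6\lambda\sqrt B\,\delta$ on $T_\ell$. Hence $\|r_\ell\|_2\le18\lambda B^{3/2}\delta$ everywhere. Iterating \eqref{eq:res} from $k+1$ to $L$ gives the claim.
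\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(i) and (ii)]
For (i), apply Lemmas~\ref{lem:halving} and~\ref{lem:layer} with $T_0=\emptyset$ and $k=0$, and return $f_L$.

For (ii), put $\delta_0=\e/(18LB^{3/2}\lambda^L)$. If $\delta\le\delta_0$, we apply (i) with $\delta_0$. We may therefore assume that $\log(1/\delta)=O(L)$.

Let $k\in[L]$. For complex $w$ with $|\operatorname{Im}w|\le1/L$, we have $|\sigma(w)|\le1$ and
\[
|\operatorname{Im}\sigma(w)|\le\tan|\operatorname{Im}w|\le(1+L^{-2})|\operatorname{Im}w|.
\]
Since $(1+L^{-2})^L<2$, induction over the layers shows that $z_k$ is holomorphic, and bounded by a constant, on the complex $\lambda^{-k}/(2L)$-neighborhood of $[0,1]^d$. We can thus divide the cube into $O((L\lambda^k)^d)$ subcubes on each of which tensor Chebyshev interpolation of degree $O(L)$ approximates the coordinates of every $z_k^\Phi$ within $\delta$. The Lebesgue constant is $O(L^d)$.

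Let $T_0$ be the set of all interpolation nodes, so that $|T_0|\le L^{O(1)}\lambda^{dk}$. If two traces are within $3\delta$ on $T_0$, their $k$th layers are within $O(L^d)\delta$ everywhere. The median from Lemma~\ref{lem:halving} therefore satisfies $\|e_k\|_2=O(L^d)\delta$, and Lemma~\ref{lem:layer} gives $|e_L|\le L^{C'}\lambda^{L-k}\delta$ for a constant $C'$.

Let $k\ge1$ be the least integer with $L^{C'}\lambda^{L-k}\delta\le\e$. Then $\lambda^k\le L^{O(1)}\max\{1,\lambda^L\delta\}$, which proves (ii) if $k\le L$. If $k>L$, we instead sample a grid of $O(\lambda^{dL})$ points and return the nearest reading of the output. This has error at most $\delta+\e/2\le\e$, and $\lambda^{dL}\le\lambda^{dk}$.
\end{proof}

\subsection{Certificates at the square-root scale}\label{sub:sqrt}

Linearizing a network around $f$ places its $\ell$th layer in a known space of dimension at most $N_\ell$. In such a space, extrapolation from well-chosen samples costs a factor of order $\sqrt{N_\ell}$. We cannot afford to pay this factor on the linearization error as well. To avoid it, we measure that error in the factorization norm $\gamma_2$; see, for example,~\cite{LMSS}.

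Let $X$ be a finite set and let $\mathcal S\subset\R^X$ be bounded. Define $\gamma_2(\mathcal S)$ as the infimum of all $\rho>0$ for which there are vectors in a Hilbert space with
\[
g(x)=\langle w_g,v_x\rangle,\qquad\|w_g\|\le\rho,\qquad\|v_x\|\le1\qquad(g\in\mathcal S,\ x\in X).
\]
Then $|g(x)|\le\gamma_2(\mathcal S)$ for $g\in\mathcal S$. Weighted direct sums show that $\gamma_2$ is countably subadditive under sums of sets. Tensor products show that it is submultiplicative under pointwise products. The multiples $ag$, $|a|\le c$, of a single function $g$ form a set with $\gamma_2\le c\max|g|$.

\begin{lemma}[Extrapolation without amplifying the remainder]\label{lem:design}
Let $V\subset\R^X$ be a subspace of dimension at most $N$, where $N\ge1$. Let $\mathcal S,\mathcal R\subset\R^X$ be bounded sets with $\mathcal S\subset V+\mathcal R$, and let $\eta>0$. There is $T\subset X$ with $|T|\le4N$ and
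\[
\gamma_2\bigl(\{g\in\mathcal S:|g|\le\eta\text{ on }T\}\bigr)\le4\sqrt N\,\eta+2\gamma_2(\mathcal R).
\]
\end{lemma}

\begin{proof}
The $V$-components of the members of $\mathcal S$ are bounded, so their coefficients in a sufficiently dilated basis of $V$ are as small as we wish. We may therefore write $g(x)=\langle w_g,v_x\rangle$ for $g\in\mathcal S$, where
\[
v_x=(\phi_x,\psi_x),\qquad\phi_x\in\R^N,\qquad\|\psi_x\|\le1,\qquad\|w_g\|^2\le\gamma_2(\mathcal R)^2+\eta^2.
\]
As $X$ is finite, the space may be taken finite-dimensional. Put $A_T=I+\sum_{x\in T}v_xv_x^\top$, and choose $T\subset X$ to maximize $4^{-|T|}\det A_T$. Let $s_x=v_x^\top A_T^{-1}v_x$. Adding a point $x$ to $T$ multiplies the determinant by $1+s_x$, and deleting it multiplies the determinant by $1-s_x$. Hence $s_x\le3$ for $x\notin T$, and $\frac34\le s_x\le1$ for $x\in T$.

Let $G$ and $G'$ be the Gram matrices of $(v_x)_{x\in T}$ and $(\psi_x)_{x\in T}$. The difference $(I+G')^{-1}-(I+G)^{-1}$ is positive semidefinite, with rank at most $N$ and norm at most $1$. Since $\operatorname{tr}G'\le|T|$, Jensen's inequality gives $\operatorname{tr}(I+G')^{-1}\ge|T|/2$. Consequently,
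\[
\tfrac34|T|\le\sum_{x\in T}s_x=|T|-\operatorname{tr}(I+G)^{-1}\le\tfrac12|T|+N,
\]
and $|T|\le4N$.

Finally, $g(x)=\langle A_T^{1/2}w_g,A_T^{-1/2}v_x\rangle$, and the second vector has squared norm $s_x\le3$. If $|g|\le\eta$ on $T$, the first has squared norm
\[
\|w_g\|^2+\sum_{x\in T}g(x)^2\le\gamma_2(\mathcal R)^2+5N\eta^2.
\]
The set in question thus has $\gamma_2\le(3\gamma_2(\mathcal R)^2+15N\eta^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(i)]
Let $X$ be a finite $\delta/(2\bar\lambda^L)$-net of $[0,1]^d$, and fix a median $f$. We construct $T(f)\subset X$ with $|T(f)|\le12N_L$ such that \eqref{eq:agree} implies $|e_L|\le15\sqrt{N_L}\,\delta$ on $X$. Passing from $X$ to the cube adds at most $\delta$, so Lemma~\ref{lem:halving} then proves the theorem.

\textbf{Linearization.} For $\Phi\in\cN$, put $\hat z_1=z_1$ and
\[
\hat z_{\ell+1}=W_{\ell+1}\bigl[\sigma(f_\ell)+\sigma'(f_\ell)(\hat z_\ell-f_\ell)\bigr]+b_{\ell+1}.
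\]
The coordinates of $\hat z_\ell$ lie in a space $V_\ell$ that depends only on $f$, with $\dim V_1\le d+1$ and $\dim V_{\ell+1}\le B\dim V_\ell+B+1$. Since $B\ge2$, induction gives $\dim V_\ell+3\le N_\ell$. The remainder $h_\ell=z_\ell-\hat z_\ell$ satisfies $h_1=0$ and, wherever $\|e_\ell\|_\infty\le\frac14$,
\begin{equation}\label{eq:rem}
h_{\ell+1}=W_{\ell+1}\Bigl[\sigma'(f_\ell)h_\ell+\sum_{j\ge2}\frac{\sigma^{(j)}(f_\ell)}{j!}\,e_\ell^{\,j}\Bigr].
\end{equation}
Here $|\sigma^{(j)}|/j!\le(4/\pi)^j$ on $\R$, because $|\sigma(w)|\le1$ for $|\operatorname{Im}w|\le\pi/4$.

\textbf{Choice of the points.} Start with $\cN_0=\cN$. Given $\cN_{\ell-1}$, apply Lemma~\ref{lem:design} to each neuron $i$ of layer $\ell$, with
\[
V=V_\ell+\R f_{\ell,i},\qquad\mathcal S=\{e_{\ell,i}:\Phi\in\cN_{\ell-1}\},\qquad\mathcal R=\{h_{\ell,i}:\Phi\in\cN_{\ell-1}\},\qquad\eta=3\delta.
\]
This yields sets $T_{\ell,i}$ of at most $4N_\ell$ points. Let $\cN_\ell$ consist of those $\Phi\in\cN_{\ell-1}$ for which $|e_{\ell,i}|\le3\delta$ on $T_{\ell,i}$ for all $i$. The union $T(f)$ of all $T_{\ell,i}$ has at most $4N_L+\sum_{\ell<L}4BN_\ell\le12N_L$ points, and \eqref{eq:agree} implies $\Phi\in\cN_L$.

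\textbf{The recursion.} Set
\[
\Gamma_\ell=\max_i\gamma_2(\{e_{\ell,i}:\Phi\in\cN_\ell\}),\qquad
\Gamma'_\ell=\max_i\gamma_2(\{h_{\ell,i}:\Phi\in\cN_{\ell-1}\}).
\]
Lemma~\ref{lem:design} gives $\Gamma_\ell\le12\sqrt{N_\ell}\,\delta+2\Gamma'_\ell$. All weights have modulus at most $c$, and the coefficients $\sigma^{(j)}(f_\ell)$ do not depend on $\Phi$. If $\Gamma_\ell\le\frac14$, then \eqref{eq:rem} therefore yields
\[
\Gamma'_{\ell+1}\le cB\Bigl(\Gamma'_\ell+\sum_{j\ge2}(4\Gamma_\ell/\pi)^j\Bigr)\le cB\,(\Gamma'_\ell+3\Gamma_\ell^2).
\]
We claim that $\Gamma_\ell\le15\sqrt{N_\ell}\,\delta$; by hypothesis, this bound is less than $\frac14$. If the claim holds for all earlier layers, then
\[
\Gamma'_\ell\le675\,\delta^2\sum_{j<\ell}(cB)^{\ell-j}N_j\le675\,SN_\ell\,\delta^2\le\tfrac32\sqrt{N_\ell}\,\delta,
\]
and it holds for $\ell$ as well. The case $\ell=L$ is the required bound.
\end{proof}

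\subsection{Hiding a signal in high dimension}\label{sub:wide}

Both lower bounds end with the usual averaging argument; compare~\cite{BGV,GT}.

\begin{lemma}[Indistinguishable pairs]\label{lem:yao}
Let $(\Phi^+,\Phi^-)$ be a finitely supported random pair of networks, equipped with admissible readouts, whose outputs always have $L^p$ distance at least $2\eta$. Suppose that every deterministic algorithm with at most $2m$ samples returns the same function for both with probability at least $\frac12$. Then every randomized algorithm with budget $m$ has worst-case expected error at least $\eta/4$.
\end{lemma}

\begin{proof}
By Markov's inequality, $\mathbf m(\omega)\le2m$ with probability at least $\frac12$. For such $\omega$, the triangle inequality shows that the error, averaged over the pair and the sign, is at least $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(ii)]
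Put
\[
n=\Bigl\lfloor\frac d{2L}\Bigr\rfloor,\qquad c_1=\tfrac12\min\{c,1\},\qquad t=\sqrt{2\log(8Lm)},\qquad a=\frac{c_1}{t\sqrt n}.
\]
Form $nL$ disjoint pairs $(i,i')$ of input coordinates, and divide them into blocks $I_0,\dots,I_{L-1}$ of $n$ pairs. Give each pair an independent uniform sign $s_i$. Let $y_1=c_1x$ and $y_{\ell+1}=c_1\sigma(y_\ell)$. Starting from $\zeta_0=\delta$ and $g_0=-\delta x$, define
\[
\zeta_{\ell+1}=a\sum_{(i,i')\in I_\ell}s_i\,(g_{\ell,i}-g_{\ell,i'})\quad(\ell\ge0),\qquad
g_{\ell,i}=\sigma(y_{\ell,i}+\zeta_\ell)-\sigma(y_{\ell,i})\quad(\ell\ge1).
\]
Let $\Phi^\pm$ have the $2d$ pre-activations $y_{\ell,i}$ and $y_{\ell,i}+\zeta_\ell$ in each layer $\ell<L$, zeros in the unused neurons, and output $\pm\zeta_L$. Its biases vanish and its weights have modulus at most $c_1+a\le c$.

Let $z^0$ be the trace obtained by replacing $\zeta_1,\dots,\zeta_L$ by zero. It does not depend on the signs. At each $x$, let the readout return $z^0(x)$ if this is within $\delta$ of the true trace, and the true trace otherwise.

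Fix $x$. We have $|g_{\ell,i}-g_{\ell,i'}|\le|\zeta_\ell|$, and $g_\ell$ depends only on the signs in earlier blocks. Hoeffding's inequality gives $\mathbb P(|\zeta_{\ell+1}|>|\zeta_\ell|)\le2e^{-t^2/2}$. Thus both readouts equal $z^0(x)$ except with probability at most $2Le^{-t^2/2}=1/(4m)$. A union bound over the points that a deterministic algorithm samples when run on $z^0$ verifies the indistinguishability required in Lemma~\ref{lem:yao}.

Now choose $x$ with $(x_i,x_{i'})=(0,1)$ if $s_i=1$ and $(x_i,x_{i'})=(1,0)$ otherwise. Then $\zeta_1=an\delta$. Let $\pi_\ell>0$ be the value of $y_{\ell,i}$ at $x_i=1$. For $1\le\ell<L$,
\[
\zeta_{\ell+1}=an\int_0^{\zeta_\ell}\bigl(\sigma'(u)-\sigma'(\pi_\ell+u)\bigr)\,du\ge\kappa_0\,an\min\{\zeta_\ell,1\},
\]
where $\kappa_0=\kappa_0(L,c)\in(0,1]$. By induction, $\zeta_L\ge\min\{1,\delta(\kappa_0an)^L\}$. Since $(\kappa_0an)^2\ge\kappa d/\log(2m)$ for a suitable $\kappa$, Lemma~\ref{lem:yao} completes the proof.
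\end{proof}

\subsection{Switches and the decoder}\label{sub:decoder}

From now on, $d,B,c,q$ are fixed and satisfy \eqref{eq:cond}. All constants depend only on these parameters, and $L$ is assumed to exceed such a constant.

Let $r=B-5$ if $q>2$, and $r=1$ otherwise. Fix $\mu$ with $1<\mu<cr^{1-2/q}$, and then $\alpha\in(0,\frac12)$ with $\mu r^{2/q-1}+B^2\alpha\le c$. A \emph{program} is a sequence of $\tanh$ layers with six neurons each, called channels $0,\dots,5$. The weight from channel $0$ to channel $0$ has modulus at most $\mu$, and all other weights and biases have modulus at most $\alpha$. Replace channel $0$ by $r$ copies and divide its outgoing weights by $r$. This turns a program into layers of width at most $B$ that obey the norm bounds of $\cN$.

A chain $\omega=\sigma_{a_N}\circ\dots\circ\sigma_{a_1}$ with positive weights of product $\Pi$ is odd, increasing and $\Pi$-Lipschitz. Since $\sigma'(u)\ge1-u^2$,
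\begin{equation}\label{eq:chain}
|\omega(y)-\Pi y|\le N\eta^2\,\Pi|y|\qquad\text{if }a_1\cdots a_j|y|\le\eta\text{ for all }j\in[N].
\end{equation}
To \emph{amplify by $M\ge1$} means to run, in channel $0$, a chain of $\lceil\log_\mu M\rceil$ weights in $[1,\mu]$ with product $M$.

Let $x_\star$ be the positive fixed point of $\sigma_\mu$, and put $a=\alpha x_\star/4$. A program \emph{offers} a function $H$ to a layer if, for all $|u|,|u'|\le a$, the function $uH+u'$ is an affine function of the outputs of the preceding layer, with coefficients of modulus at most $\alpha/2$.

Iterating $\sigma_\mu$, as in~\cite{GT}, converges only geometrically. We need the much faster convergence given by repeated squaring.

\begin{lemma}[Switch]\label{lem:switch}
Let $y$ be the output of a neuron, let $-1\le y_0<y_1\le1$, and let $0<\xi<\frac1{16}$. Using channels $0,1,2$ in
\[
O\Bigl(\log\frac4{y_1-y_0}+\log\log\frac1\xi\Bigr)
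\]
further layers, a program can offer a function $H(y)\in[0,1]$ with $H\le\xi$ for $y\le y_0$ and $H\ge1-\xi$ for $y\ge y_1$.
\end{lemma}

\begin{proof}
The function $E(t)=2\sigma(a)-\sigma(a+at)-\sigma(a-at)$ is strictly increasing on $[0,\infty)$ and satisfies $0\le E(t)\le a^2t^2$. Choose a constant $n_0$ such that
\[
\Theta(t):=\sigma_\mu^{\,n_0}\bigl(\sigma(aE(t))\bigr)
\]
satisfies $\Theta(x_\star/2)\ge x_\star/2$. The map $\Theta\colon[0,2]\to[0,x_\star]$ is increasing and is computed by $O(1)$ layers of channels $0,1,2$. For some constant $M\ge1$, it is $M$-Lipschitz and $\Theta(t)\le Mt^2$. With $t_*=1/(eM)$, its iterates satisfy
\[
\Theta^j(t)\le e^{-2^j}\quad\text{for }t\le t_*,\qquad\Theta^j(t)\ge x_\star/2\quad\text{for }t\ge x_\star/2.
\]
The iterates of $\sigma_\mu$ leave a neighborhood of $0$ geometrically and converge to $x_\star$ on $(0,\infty)$. Hence there are $n_1=O(\log\frac4{y_1-y_0})$ and $n_2=O(1)$ such that both $\sigma_\mu^{\,n_1}(\sigma(a(y_1-y_0)))$ and $\sigma_\mu^{\,n_2}(x_\star/2)$ are at least $x_\star-t_*$. For $j\ge1$, compute
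\[
G(y)=\Theta^j\bigl(x_\star+\sigma_\mu^{\,n_1}(\sigma(a(y-y_1)))\bigr),\qquad
F(y)=\Theta^j\bigl(x_\star-\sigma_\mu^{\,n_2}(G(y))\bigr).
\]
Then $0\le F\le F_0:=\Theta^j(x_\star)$, and $F_0\ge x_\star/2$. For $y\ge y_1$ we have $G\ge x_\star/2$, so $F\le e^{-2^j}$. For $y\le y_0$ we have $G\le e^{-2^j}$, so $F_0-F\le M^j\mu^{n_2}e^{-2^j}$. Thus $H=1-F/F_0$ has the stated properties for some $j=O(\log\log\frac1\xi)$. The choice of $a$ ensures that $H$ is offered to the next layer.
\end{proof}

Set
\[
s=L^{-2},\qquad\xi=e^{-L^2},\qquad A=2+\tfrac{20}L,\qquad J_0=\bigl[-1,-\tfrac4L\bigr],\qquad J_1=\bigl[\tfrac4L,1\bigr].
\]
The next lemma implements one step of a doubling map and offers the corresponding digit. Its last property records permanently whether a digit was ambiguous.

\begin{lemma}[One round]\label{lem:round}
There is a program of $O(\log L)$ layers in channels $0,\dots,3$ that transforms an output $st$ of channel $0$ into an output $s\Psi(t)$ of channel $0$. It has the following properties.
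\begin{enumerate}
\item It offers a function $H(t)\in[0,1]$ to a layer in which it uses only channel $3$. We have $H\le\xi$ for $t\le-3/L$ and $H\ge1-\xi$ for $t\ge-2/L$.
\item There are increasing $A$-Lipschitz maps $\Psi_0,\Psi_1$ such that $\Psi_j(J_j)\supset[-1,1]$, and $|\Psi-\Psi_j|\le3\xi$ within distance $1/L$ of $J_j$.
\item The map $\Psi$ is $L^{C_0}$-Lipschitz for a constant $C_0>0$.
\item We have $\Psi(t)\ge1$ if $t\in[-4/L,0]$ or $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Store the input in channel $3$ with weights $\alpha$, so that after $k$ layers this channel holds $\sigma_\alpha^{\,k}(st)$. Meanwhile, compute $H$ by Lemma~\ref{lem:switch}, and leave channels $0,1,2$ idle for one layer. Then apply Lemma~\ref{lem:switch} to channel $3$ to obtain $\tilde H(t)\in[0,1]$ with $\tilde H\le\xi$ for $t\le0$ and $\tilde H\ge1-\xi$ for $t\ge1/L$. Both gaps $y_1-y_0$ are at least $L^{-O(1)}$, the second by \eqref{eq:chain}. Hence $\tilde H$ is offered to a layer $k=O(\log L)$. In that layer, give channel $0$ the pre-activation
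\[
\alpha\,\sigma_\alpha^{\,k-1}(st)+s\alpha^k\bigl(\tfrac12-\tilde H(t)\bigr),
\]
and then amplify by $A\alpha^{-k}$. The result is
\[
\Psi(t)=\omega_2\bigl(\omega_1(t)+\tfrac12-\tilde H(t)\bigr),
\]
where $\omega_1$ and $\omega_2$ are odd and increasing, with Lipschitz constants $1$ and $A$. By \eqref{eq:chain}, on $[-2,2]$ they differ from $t\mapsto t$ and $t\mapsto At$ by $O(L^{-4}\log L)$.

Put $\Psi_j(t)=\omega_2(\omega_1(t)+\frac12-j)$. Then $\Psi_1(t)=-\Psi_0(-t)$, and
\[
\Psi_0(-1)=-1-\tfrac{10}L+O(L^{-2}),\qquad\Psi_0\bigl(-\tfrac4L\bigr)=1+\tfrac2L+O(L^{-2}).
\]
Together with $A\le3$, this proves property 2. On $[-4/L,0]$ we have $\Psi\ge\Psi_0(-4/L)-3\xi\ge1$. For $t\ge1$ we have $\Psi(t)\ge\Psi_1(1)\ge1$. This proves property 4. Property 3 holds because the program has $O(\log L)$ layers with bounded weights.
\end{proof}

\begin{lemma}[Decoder]\label{lem:decoder}
Let $n\in[L]$ and $\xi'=\exp(-2^nL^3)$. A program of $O(n\log L)$ layers that does not use channel $5$ can offer functions
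\[
\chi,H_1,\dots,H_n\colon[0,1]^d\to[0,1],
\]
in this order, to pairwise non-adjacent layers. In the layers to which the $H_i$ are offered, it uses only channel $3$. Say that $x$ \emph{spells} $w\in\{0,1\}^n$ if $|H_i(x)-w_i|\le\xi$ for all $i$. Then:
\begin{enumerate}
\item If $x$ spells no word, then $\chi(x)\le\xi'$.
\item For each word $w$ there is a set $E_w\subset[0,1]^d$ of volume at least $e^{-10}2^{-n-3}$ on which $x$ spells $w$ and $\chi(x)\ge\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{First pass.} Let $\rho=L^{-(C_0+2)n}$. The first layer computes $y=\sigma(\rho(4x_1-2))$ in channel $0$. Store $y$ in channel $4$ with weights $\alpha$. Meanwhile, amplify $y$ by $s/\rho$ and call the result $st_0$. As a function of $x_1$, the number $t_0$ is increasing and $4$-Lipschitz, and by \eqref{eq:chain} its range contains $[-1,1]$.

Run $n$ rounds to obtain $t_i=\Psi(t_{i-1})$, ignoring the offered digits. Then use Lemma~\ref{lem:switch}, with $O(n+\log L)$ layers, to offer $\chi$ with $\chi\ge1-\xi'$ for $t_n\le0$ and $\chi\le\xi'$ for $t_n\ge1$. In the notation of that lemma, $\chi=F/F_0$.

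\textbf{Second pass.} Move the stored value to channel $0$, and amplify it so that the weights it has met have product $1$. By \eqref{eq:chain}, the result $y'$ satisfies $|y'-y|=O(n\log L)\rho^3$. Apply to $y'$ the same amplification by $s/\rho$ and the same $n$ rounds. This gives $t'_0,\dots,t'_n$ and offers $H_i=H(t'_{i-1})$. The total depth is $O(n\log L)$, and
\begin{equation}\label{eq:passes}
|t_i'-t_i|\le L^{C_0n}\,O(n\log L)\,\rho^2\le\frac1{2L}\qquad(0\le i\le n).
\end{equation}

\textbf{Verification.} If $x$ spells no word, some $t'_{i-1}$ lies in $(-3/L,-2/L)$. By \eqref{eq:passes}, $t_{i-1}\in[-4/L,0]$. Property 4 of Lemma~\ref{lem:round} gives $t_n\ge1$, so $\chi\le\xi'$.

Given $w$, put $\bar t_0=t_0$ and $\bar t_i=\Psi_{w_i}(\bar t_{i-1})$. Let $E_w$ be the set on which $\bar t_{i-1}\in J_{w_i}$ for all $i\in[n]$ and $\bar t_n\in[-1,-\frac12]$. By property 2, these conditions describe an interval of values of $t_0$ of length at least $\frac12A^{-n}$. Thus $E_w$ has volume at least $\frac18A^{-n}\ge e^{-10}2^{-n-3}$. On $E_w$, the same property gives inductively $|t_i-\bar t_i|\le3^{i+1}\xi\le1/(2L)$. Hence $t_n\le0$, and by \eqref{eq:passes} each $t'_{i-1}$ lies within $1/L$ of $J_{w_i}$. It follows that $\chi\ge\frac12$ and that $x$ spells $w$.
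\end{proof}

\subsection{Completing the lower bound in the depth}\label{sub:lock}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(iii)]
Let $n=\lceil\log_2(8m)\rceil\le\log_2(16m)$. If $\kappa$ is small enough, the hypothesis implies that $L$ is as large as we need, that $n\le L$, and that $\beta\le L\log_2\lambda$. Put
\[
h=\frac{2^{-\beta}}{8L}.
\]
Then $\xi'\le\xi\le h$ and $\lambda^L\xi\le1$.

Note that $\Lambda>1$. Every interval of length $1/L$ in $[0,1]$ meets some level set of $Q$ in an interval of length at least $8h$. We can therefore choose
\[
\theta\in[0,1/L],\qquad\theta_0\in[a/4,a/2],\qquad\theta_1\in[3a/4,a]
\]
such that $Q$ is constant within distance $3h$ of each of these points. The secret parameters of the network are a word $w\in\{0,1\}^n$, a shift $v\in[0,h]$ and a sign.

\textbf{The lock.} We say that a neuron \emph{carries} $\zeta$ if its pre-activation is $\theta+\zeta$. The quantity $D(\zeta)=\sigma(\theta+\zeta)-\sigma(\theta)$ is an affine function of its output, and
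\begin{equation}\label{eq:D}
|D(\zeta)|\le|\zeta|,\qquad D(\zeta)\ge\zeta\bigl(1-(\zeta+1/L)^2\bigr)\quad\text{for }\zeta\ge0.
\end{equation}
Take the decoder of Lemma~\ref{lem:decoder}. When $\chi$ is offered, let channel $5$ carry $h\chi$. From then on, pass the signal along by $\zeta\mapsto\zeta':=\alpha D(\zeta)$, except at the following gates.

In the layer to which $H_i$ is offered, put $P_i=\theta_0+(\theta_1-\theta_0)H_i$, and give channels $1,2,4,5$ the pre-activations
\begin{equation}\label{eq:gate}
v+P_i+\zeta',\qquad v+P_i,\qquad v+\theta_0+\zeta',\qquad v+\theta_1+\zeta'.
\end{equation}
Write $g(u)=\sigma(v+u+\zeta')-\sigma(v+u)$. In the next layer, let channel $5$ carry
\begin{equation}\label{eq:gateout}
\zeta''=(-1)^{w_i}\alpha\bigl(g(P_i)-g(\theta_{1-w_i})\bigr)
=(-1)^{w_i}\alpha\int_{\theta_{1-w_i}}^{P_i}\!\int_0^{\zeta'}\sigma''(v+u+u')\,du'\,du.
\end{equation}
This is an affine function of the outputs of the neurons \eqref{eq:gate}. For large $L$, all new weights and biases have modulus at most $\alpha$.

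Since $|\sigma''|\le1$, we have $|\zeta''|\le|\zeta|\,|P_i-\theta_{1-w_i}|$. The signal therefore never exceeds $h\chi$ in modulus, and a gate with $|H_i-(1-w_i)|\le\xi$ multiplies its modulus by at most $\xi$. Together with Lemma~\ref{lem:decoder}(1), this shows that the signal $\zeta_{\rm end}$ after the last gate satisfies
\begin{equation}\label{eq:closed}
|\zeta_{\rm end}|\le h\xi\qquad\text{unless $x$ spells $w$.}
\end{equation}
On the other hand, $-\sigma''$ is bounded below by a positive constant on $[a/4,2a]$. On $E_w$, it follows from \eqref{eq:D} and \eqref{eq:gateout} that the signal stays positive and loses at most a constant factor per layer. Thus
\begin{equation}\label{eq:open}
\zeta_{\rm end}\ge2^{-\beta}L^{-O(n)}\qquad\text{on }E_w.
\end{equation}

\textbf{The amplifier.} Let $r'=B$ if $q>2$, and $r'=1$ otherwise. Let $r'$ neurons carry $\alpha D(\zeta_{\rm end})$. In all remaining hidden layers, use the $r'\times r'$ matrix with entries $\lambda/r'$, whose $\ell^q$ norm is $c$, and the biases $\theta-\lambda\sigma(\theta)=O(1/L)$. These layers act by $\zeta\mapsto\lambda D(\zeta)$. Finally, let the output neuron carry $\pm\alpha D(\zeta)$. We call the resulting network $\Phi^\pm_{w,v}$.

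Choose a constant $\zeta_*>0$ with $\lambda(1-4\zeta_*^2)\ge\sqrt\lambda$. By \eqref{eq:D}, a positive signal grows by a factor of at least $\lambda(1-4/L^2)$ per layer while it is below $1/L$, and by at least $\sqrt\lambda$ while it is below $\zeta_*$. Once it has reached $\zeta_*$, monotonicity keeps it at least $\zeta_*$. Since $(1-4/L^2)^L\ge\frac12$, we conclude from \eqref{eq:open} that a total depth of
\[
\frac{\beta}{\log_2\lambda}+O(n\log L)
\]
suffices to reach $\zeta_*$ on $E_w$. For small $\kappa$, this is at most $L$ by hypothesis. Hence $\Phi^\pm_{w,v}\in\cN$, and the two outputs differ by at least $2\alpha D(\zeta_*)$ on $E_w$. As $2^n\le16m$, their $L^p$ distance is at least a constant multiple of $m^{-1/p}$.

\textbf{What one sample reveals.} Let $z^v$ be the trace obtained when the injected signal $h\chi$ is replaced by $0$. All later signals then vanish, so $z^v$ depends neither on $w$ nor on the sign. Suppose that $x$ does not spell $w$. We compare the $Q$-readout of $\Phi^\pm_{w,v}$ at $x$ with $Q(z^v(x))$.

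The decoder and the second neuron in \eqref{eq:gate} are the same in both traces. By \eqref{eq:closed} and $\lambda^L\xi\le1$, every carrying neuron, including those of the amplifier and the output, is within $h$ of $\theta$. The last two neurons in \eqref{eq:gate} are within $2h$ of $\theta_0$ and $\theta_1$. All these readings therefore agree.

It remains to consider the first neuron in \eqref{eq:gate}. If $x$ spells some word, this neuron is within $3h$ of the same $\theta_j$ in both traces, and the readings agree. If $x$ spells no word, then $|\zeta'|\le h\xi'$. In that case the readings can differ only if
\begin{equation}\label{eq:bad}
\text{some }v+P_i(x)\text{ lies within }h\xi'\text{ of a boundary between two level sets of }Q.
\end{equation}

\textbf{Adaptive algorithms.} Choose $w$ uniformly, and independently choose $v$ uniformly among the multiples of $h\xi'$ in $[0,h]$. The functions $P_i$ do not depend on $v$ or $w$. For fixed $x$, the event \eqref{eq:bad} thus has probability at most $3n2^\beta\xi'$.

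Consider a deterministic algorithm with $M\le2m\le2^{n-2}$ samples. Each sample has at most $2^{\beta BL}$ possible answers. Over all possible runs, the algorithm therefore samples at most $M2^{\beta BLM}=\exp(O(2^nL^2))$ distinct points. Since $\xi'=\exp(-2^nL^3)$, the probability that \eqref{eq:bad} holds at any of these points is at most $\frac14$.

The run of the algorithm on $Q(z^v)$ is independent of $w$, and each point spells at most one word. The probability that a point of this run spells $w$ is therefore at most $M2^{-n}\le\frac14$.

Outside these two events, induction over the samples shows that the runs on $\Phi^+_{w,v}$ and $\Phi^-_{w,v}$ both coincide with the run on $Q(z^v)$. Lemma~\ref{lem:yao} now gives $\err_{m,Q}(L^p)\ge\kappa m^{-1/p}$ for a sufficiently small $\kappa$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bailey} L.~Bailey et al., ``Obfuscated activations bypass LLM latent-space defenses,'' arXiv:2412.09565, 2024.

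\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Computation}, vol.~10, 1998.

\bibitem{BGV} J.~Berner, P.~Grohs, and F.~Voigtlaender, ``Learning ReLU networks to high uniform accuracy is intractable,'' in \emph{ICLR}, 2023. arXiv:2205.13531.

\bibitem{Du} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' in \emph{ICLR}, 2020.

\bibitem{GKVZ} S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan, and O.~Zamir, ``Planting undetectable backdoors in machine learning models,'' in \emph{FOCS}, 2022. arXiv:2204.06974.

\bibitem{GT} P.~Grohs and M.~Tr\"odler, ``Limitations of learning tanh neural networks with finite precision,'' arXiv:2606.11104, 2026.

\bibitem{GT2} P.~Grohs and M.~Tr\"odler, ``Full rank and stable sampling of tanh networks,'' arXiv:2611.25867, 2026.

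\bibitem{Hegedus} T.~Heged\H{u}s, ``Generalized teaching dimensions and the query complexity of learning,'' in \emph{COLT}, 1995.

\bibitem{HPRW} L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins, ``How many queries are needed to learn?'' \emph{Journal of the ACM}, vol.~43, 1996.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canadian Journal of Mathematics}, vol.~12, 1960.

\bibitem{KPUU} D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich, ``Sampling projections in the uniform norm,'' arXiv:2401.02220, 2024.

\bibitem{LSW} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' in \emph{ICML}, 2020.

\bibitem{LMSS} N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman, ``Complexity measures of sign matrices,'' \emph{Combinatorica}, vol.~27, 2007.

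\bibitem{Moore} E.~F. Moore, ``Gedanken-experiments on sequential machines,'' in \emph{Automata Studies}, Princeton University Press, 1956.

\bibitem{NU} S.~Neumayer and T.~Ullrich, ``A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling,'' arXiv:2609.15556, 2026.

\bibitem{FitNets} A.~Romero, N.~Ballas, S.~E. Kahou, A.~Chassang, C.~Gatta, and Y.~Bengio, ``FitNets: Hints for thin deep nets,'' in \emph{ICLR}, 2015.

\bibitem{WAS} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari, ``Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions,'' in \emph{ALT}, 2021.

\bibitem{Wies} N.~Wies, Y.~Levine, and A.~Shashua, ``Sub-task decomposition enables learning in sequence to sequence tasks,'' in \emph{ICLR}, 2023.

\end{thebibliography}

\end{document}
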